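# GLOBAL COMPARISON OF RELAXATION METHODS FOR A CLASS OF QUADRATIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation methods for mathematical programs with equilibrium constraints (MPECs) are usually ranked by the stationarity of their limit points. This criterion cannot tell a good local minimizer from a bad one. We compare five standard schemes by the objective value they reach on an NP-hard class of problems with a strictly convex quadratic objective, nearly symmetric complementarity pairs and diagonally dominant coupling. Let $\varepsilon$ be the distance of the normalized optimal value from a trivial lower bound. The schemes of Scholtes, Lin–Fukushima and Steffensen–Ulbrich (with its usual regularization functions) end within $O(\varepsilon^{0.44})$ of the optimal value. This holds in every dimension and for every warm-started descent solver that returns approximate second-order points, provided that the parameter steps, the tolerance and the asymmetry are small in terms of $\varepsilon$. The two schemes with M-stationary limits admit no such bound: for weak coupling, an arbitrarily small linear perturbation sends their solution path to any prescribed branch. We also construct a relaxation, tailored to this class, with the bound $O(\sqrt\varepsilon)$. Under the Unique Games Conjecture, a better exponent is NP-hard to achieve.

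**Key Words:** Complementarity constraints, Relaxation method, Approximation guarantee, Second-order conditions, Maximum cut

**Mathematics Subject Classification:** 90C33, 90C26, 68W25

## 1 Introduction

We consider the MPEC

$$
\begin{aligned}
\min_{x=(a,b)}\quad & f(x):=\sum_{i=1}^l d_i\big[(a_i-1)^2+(b_i-1)^2\big]+(a-b)^TL(a-b)+c^T(a-b)\\
\text{s.t.}\quad & a_i\ge0,\quad b_i\ge0,\quad a_ib_i=0\qquad \forall i=1,\dots,l.
\end{aligned}\tag{1}
$$

The weights $d_i>0$ sum to one. The matrix $L$ is symmetric with $L_{ii}\ge\sum_{j\ne i}|L_{ij}|$, and $|c_i|\le\delta d_i$ for some $\delta\in[0,1)$. Let $f_0$ be the objective for $c=0$. Since $f_0\ge1$ on the feasible set, we measure the quality of a feasible point by its *excess* and put

$$\operatorname{exc}(x):=f_0(x)-1,\qquad \varepsilon:=\min\{\operatorname{exc}(x)\mid x\text{ feasible for (1)}\}.$$

Locally, problem (1) is harmless. Its objective is strictly convex, MPEC-LICQ holds everywhere, and all local minimizers are strongly stationary. However, there can be $2^l$ of them, and the class encodes the maximum cut problem.

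Hoheisel, Kanzow and Schwartz [6] compared five ways of relaxing a pair $0\le a\perp b\ge0$:

- Scholtes [17]: $a,b\ge0$ and $ab\le t$;
- Lin and Fukushima [13]: $ab\le t^2$ and $(a+t)(b+t)\ge t^2$;
- Kadrani et al. [7]: $a,b\ge-t$ and $(a-t)(b-t)\le0$;
- Steffensen and Ulbrich [18]: $a,b\ge0$ and $a+b\le t\,\theta((a-b)/t)$, where $\theta$ smooths the absolute value;
- Kanzow and Schwartz [8]: a smooth description of $a,b\ge0$, $\min\{a,b\}\le t$.

Their theory favours the third and fifth scheme, whose limits are M-stationary rather than only C-stationary. In their experiments, however, the best objective values came from the scheme of Scholtes, followed by that of Steffensen and Ulbrich. The scheme of Scholtes also performed best in the later tests of [16]. Subsequent theory has examined inexact solves [9], the indices of approximating stationary points [11] and the degeneracy of the relaxed constraints [12]. These results are local and do not say which minimizer a method will find.

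This paper answers the global question for the class (1). Let $h$ be the largest step of the normalized relaxation parameter, and let each relaxed problem be solved by warm-started descent to a local minimizer. We show that

- the three schemes with C-stationary limits end with excess at most $C(\varepsilon+h+\delta^{2/3})^{0.44}$, where $C$ is independent of the data and of the solver, and $\theta$ is as in Section 2.1;
- the two schemes with M-stationary limits can end on any of the $2^l$ branches if $L_{ii}\le d_i/16$, even when $\varepsilon=0$ and $h,\delta$ are arbitrarily small;
- a new relaxation ends with excess at most $C(\varepsilon+h+\delta)^{1/2}$.

On this class, the ranking by stationarity is therefore reversed. We are not aware of an earlier worst-case bound of this type for any of the five methods.

For maximum cut, the square-root rate itself is known. It is attained by semidefinite programming [5] and by recursive spectral partitioning [19]. There are also guarantees for second-order points of problems with vector-valued variables [14]. Our bounds need no lifting and no randomization. Following local minimizers while a double well forms is the idea of graduated non-convexity [1] and of coherent Ising machines, which are analysed for random instances by methods of statistical physics in [20].

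Section 2 reduces the relaxed problems to unconstrained ones and proves the basic second-order inequality. Section 3 contains the main results, Section 4 applies them to maximum cut instances, and Section 5 gives some final remarks.

Scalar functions act on vectors componentwise. When the vector $v$ is clear from the context, we write $\langle\phi\rangle:=\sum_i d_i\phi(v_i)$. We put $y_+:=\max\{y,0\}$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the relaxation scheme.

## 2 Preliminaries

### 2.1 The Relaxed Problems and the Algorithm

As in [6], we normalize the five schemes so that $(\tau,\tau)$ lies on the boundary of the relaxed set. In the coordinates $u=a+b$, $y=a-b$, this set is $\{\underline r(\tau,y)\le u\le r(\tau,y)\}$, with the functions from Table 1.

| Scheme | $t$ | $\underline r(\tau,y)$ | $r(\tau,y)$ |
|---|---|---|---|
| Scholtes | $\tau^2$ | $\lvert y\rvert$ | $\sqrt{y^2+4\tau^2}$ |
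| Lin–Fukushima | $\tau$ | $\sqrt{y^2+4\tau^2}-2\tau$ | $\sqrt{y^2+4\tau^2}$ |
| Kadrani et al. | $\tau$ | $\big\lvert\lvert y\rvert-2\tau\big\rvert$ | $\lvert y\rvert+2\tau$ |
| Steffensen–Ulbrich | $2\tau/\theta(0)$ | $\lvert y\rvert$ | $t\,\theta(y/t)$ |
| Kanzow–Schwartz | $\tau$ | $\lvert y\rvert$ | $\lvert y\rvert+2\tau$ |

Table 1: The relaxed sets for $\tau\in(0,1]$

Here $\theta\in C^2(\mathbb R)$ satisfies $\theta(z)=|z|$ for $|z|\ge1$ and $\theta''>0$ on $(-1,1)$. We also assume that $\theta$ is even and analytic near $0$, and that $\theta'(z)/z$ is nonincreasing for $z>0$. Both usual choices on $[-1,1]$, namely $1-\frac2\pi\cos\frac{\pi z}2$ and $\frac18(3+6z^2-z^4)$, have these properties.

Let $R(\tau)$ be the relaxed problem. Let $R(0)$ be (1) itself, so that $\underline r(0,y)=r(0,y)=|y|$. Since $(a-1)^2+(b-1)^2=\frac12y^2+\frac12(u-2)^2$, the best feasible $u$ for given $y$ is the projection of $2$ onto $[\underline r,r]$. It yields the value

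$$P_\tau(y):=\tfrac12y^2+\tfrac12\big(2-r(\tau,y)\big)_+^2+\tfrac12\big(\underline r(\tau,y)-2\big)_+^2. \tag{2}$$

The last term vanishes for $|y|\le2$. For $v\in\mathbb R^l$, let $\Lambda_\tau(v)$ be the feasible point of $R(\tau)$ with $a-b=v$ and these best values of $a_i+b_i$. Put

$$\mu(\tau):=\min P_\tau,\qquad U_\tau:=P_\tau-\mu(\tau),\qquad E_\tau(v):=v^TLv+\langle U_\tau\rangle,$$

and let $m=m(\tau)\ge0$ be the largest minimizer of the even function $U_\tau$. Then

$$f(\Lambda_\tau(v))=E_\tau(v)+c^Tv+\mu(\tau). \tag{3}$$

The map $\Lambda_\tau$ is continuous, and $f$ is strictly convex in $a+b$. Hence the local minimizers of $R(\tau)$ are exactly the points $\Lambda_\tau(v)$ for which $v$ is an unconstrained local minimizer of (3). Note that $U_0(y)=(|y|-1)^2$ and $\operatorname{exc}(a,b)=E_0(a-b)$.

**Algorithm 1** (Warm-started relaxation method)

1. Choose $1=\tau_0>\tau_1>\dots>\tau_N=0$ and a local minimizer $x^0$ of $R(\tau_0)$.
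2. For $k=0,\dots,N-1$, put $v^k:=a^k-b^k$ and start from the feasible point $\Lambda_{\tau_{k+1}}(v^k)$. Find a local minimizer $x^{k+1}$ of $R(\tau_{k+1})$ whose objective value does not exceed that of the starting point.
3. Return $x^N$.

We write $h:=\max_k(\tau_k-\tau_{k+1})$ and $v^N:=a^N-b^N$. Any sequence obeying these rules is called a *run*. Consecutive iterates need not be close to each other.

### 2.2 Approximate Second-Order Points

The positive results use only the following properties of a run, so they also cover inexact solves.

**Definition 2.1** *A vector $v$ is called $\delta$-stable for $\tau$ if $U_\tau$ is differentiable at every $v_i$, twice differentiable at every $v_i\in(-m,m)$, and*

$$|2(Lv)_i+d_iU_\tau'(v_i)|\le\delta d_i\quad\forall i, \tag{4}$$

$$2\xi^TL\xi+\sum_i d_iU_\tau''(v_i)\xi_i^2\ge-\delta\sum_i d_i\xi_i^2\quad\text{for all }\xi\text{ supported in }\{i\mid |v_i|<m\}. \tag{5}$$

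*A sequence $v^0,\dots,v^N$ is called admissible if each $v^k$ is $\delta$-stable for $\tau_k$ and*

$$E_{\tau_{k+1}}(v^{k+1})+c^Tv^{k+1}\le E_{\tau_{k+1}}(v^k)+c^Tv^k\quad\forall k<N. \tag{6}$$

**Remark 2.2** In Sections 3.1 and 3.3, $U_\tau$ is $C^1$ on $\mathbb R$ and $C^2$ on $(-m,m)$, apart from at most two points where $U_\tau'$ jumps downward. No component of a local minimizer of (3) can lie at such a point. Thus every run gives an admissible sequence.

**Lemma 2.3** *Let $v$ be $\delta$-stable for $\tau$, and put $T(y):=U_\tau(y)-\frac12yU_\tau'(y)$. Then:*

*(a) $U_\tau'(\|v\|_\infty)\le\delta$.*

*(b) $|\phi(v)^TLv+\frac12\langle\phi\, U_\tau'\rangle|\le\frac\delta2\langle|\phi|\rangle$ for every function $\phi$. In particular, $|E_\tau(v)-\langle T\rangle|\le\frac\delta2\langle|y|\rangle$.*

*(c) If $\tau=0$, then $\|v\|_\infty\le3/2$ and $E_0(v)\le1$.*

**Proof.** If $|v_i|=\|v\|_\infty$, diagonal dominance gives $v_i(Lv)_i\ge0$, so (a) follows from (4). Multiplying the expression in (4) by $\phi(v_i)/2$ and summing gives (b). For $\tau=0$, we have $T(y)=1-|y|$, so (a) and (b) imply (c). □

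By (c), every local minimizer $x$ of (1) has an objective value within $\operatorname{exc}(x)+3\delta$ of the optimal one. It therefore suffices to bound the excess.

The next lemma links a local condition to the global quantity $\varepsilon$. We read $g^2U_\tau''$ as zero wherever $g=0$.

**Lemma 2.4** *Let $v$ be $\delta$-stable for $\tau$. Let $g:\mathbb R\to[0,\bar g]$ be even and zero outside $(-m,m)$, and let $\Psi$ be odd. Assume that both are locally absolutely continuous with $\Psi'\ge(g')^2$, and that $g(v_i)^2U_\tau''(v_i)\ge-M$ for all $i$, where $M\ge0$. Then $B:=\Psi(v)^TLv\ge0$ and*

$$\big(\sqrt B+\bar g\sqrt\varepsilon\big)^2+\tfrac12\langle g^2U_\tau''\rangle+M\varepsilon+\tfrac12\delta\bar g^2\ge0. \tag{7}$$

**Proof.** By diagonal dominance, there are pairs $e=(i,j)$, possibly with $i=j$, weights $w_e\ge0$ and signs $\kappa_e\in\{\pm1\}$ such that

$$p^TLq=\sum_e w_e(p_i-\kappa_ep_j)(q_i-\kappa_eq_j)\quad\forall p,q\in\mathbb R^l. \tag{8}$$

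Hence truncation to $[-1,1]^l$ does not increase $E_0$, and $E_0$ has a global minimizer $v^*\in[-1,1]^l$. Clearly $(v^*)^TLv^*\le\varepsilon$. Differentiating $\lambda\mapsto E_0(\lambda v^*)$ at $\lambda=1$ gives $(v^*)^TLv^*=\sum_id_i|v_i^*|(1-|v_i^*|)$. Therefore

$$\varepsilon=\sum_i d_i(1-|v_i^*|),\qquad\text{and so}\qquad\sum_i d_i\big(1-(v_i^*)^2\big)\le2\varepsilon.$$

We use (5) with $\xi_i:=v_i^*g(v_i)$. The last inequality yields

$$\sum_id_iU_\tau''(v_i)\xi_i^2\le\langle g^2U_\tau''\rangle+2M\varepsilon .$$

Next, we have

$$\xi_i-\kappa_e\xi_j=v_i^*\big(g(v_i)-g(v_j)\big)+g(v_j)(v_i^*-\kappa_ev_j^*).$$

Since $g$ is even and $\Psi$ is odd, the Cauchy–Schwarz inequality gives

$$\big(g(v_i)-g(v_j)\big)^2=\Big(\int_{\kappa_ev_j}^{v_i}g'\Big)^2\le(v_i-\kappa_ev_j)\big(\Psi(v_i)-\kappa_e\Psi(v_j)\big).$$

By (8) and the triangle inequality, $B\ge0$ and $(\xi^TL\xi)^{1/2}\le\sqrt B+\bar g\sqrt\varepsilon$. Inserting these estimates into (5) proves (7). □

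Testing stability with a function of the solution is a standard device for elliptic equations, see [3], and the Cauchy–Schwarz step is the usual Stroock–Varopoulos inequality. The factor $v_i^*$ brings in the unknown global solution.

## 3 Global Properties of Relaxation Schemes

### 3.1 The Schemes by Scholtes, Lin–Fukushima and Steffensen–Ulbrich

For these schemes, $r(\tau,y)=2\tau\vartheta(y/(2\tau))$ with an even, convex $C^2$-function $\vartheta$ that is analytic near $0$ and satisfies

$$\vartheta(0)=1,\quad\vartheta''(0)>0,\quad\vartheta(z)\ge|z|,\quad|\vartheta'|\le1,\quad\vartheta'(z)/z\text{ nonincreasing for }z>0.$$

It follows that $r$ is convex in $\tau$ with $0\le\partial_\tau r\le2$. Moreover, the even extension of $r$ to $\tau\le0$ is $C^2$ on $\{y>0\}$. For $\tau>0$ and $y\ge0$, define

$$\omega(y):=\partial_yr(\tau,y)/y,\qquad K(y):=\big(2-r(\tau,y)\big)_+\,\omega(y),$$

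with the values at $y=0$ taken by continuity. The function $\omega$ is positive and nonincreasing. By (2), we have $U_\tau'(y)\ge y(1-K(y))$, with equality for $y\le2$. Finally, $K(0)=(1-\tau)\vartheta''(0)/\tau$ exceeds $1$ exactly when

$$\tau<\tau_c:=\frac{\vartheta''(0)}{1+\vartheta''(0)}.$$

**Lemma 3.1** *Let $0<\tau<\tau_c$. Then $m\in(0,1]$ is the only positive zero of $U_\tau'$, and:*

*(a) $T(y)\ge m^2(m^2-y^2)/32$ for $|y|\le m$.*

*(b) $U_\tau'(y)\ge y\min\{1/2,\,(y^2-m^2)/16\}$ for $y\ge m$.*

*(c) Every $\delta$-stable vector satisfies $v_i^2\le m^2+7\delta^{2/3}$ for all $i$.*

**Proof.** We suppress $\tau$. The function $K$ is strictly decreasing while positive, and $K(2)=0$. So $K=1$ has exactly one positive solution, which is $m$. We get $m=(2-r(m))r'(m)\le2-m$ and $\omega(m)=1/(2-r(m))\ge1/2$.

For $0\le y\le m$,

$$K(y)-1\ge\big(r(m)-r(y)\big)\omega(m)\ge\tfrac12\omega(m)^2(m^2-y^2)\ge\tfrac18(m^2-y^2).$$

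Thus $-U'(y)\ge y(m^2-y^2)/8$, and integration gives $U(y)\ge(m^2-y^2)^2/32$. These two bounds imply (a).

Assertion (b) is clear if $K(y)\le1/2$. Otherwise $r(y)<2$ and $\omega(y)>1/4$, so that

$$1-K(y)\ge\big(r(y)-r(m)\big)\omega(m)\ge\tfrac12\omega(m)\omega(y)(y^2-m^2)\ge\tfrac1{16}(y^2-m^2).$$

If $y:=\|v\|_\infty>m$, then (b) and Lemma 2.3(a) give $y\le2\delta$ or $(y^2-m^2)^{3/2}\le16\delta$. Both cases imply (c). □

The following is the main result of this paper.

**Theorem 3.2** *For each of these three schemes there is a constant $C$ such that, for every problem (1), every admissible sequence satisfies*

$$E_0(v^N)\le C\big(\varepsilon+h+\delta^{2/3}\big)^{0.44}.$$

*In particular, this bounds $\operatorname{exc}(x^N)$ for every run of Algorithm 1.*

**Proof.** Put $\eta:=\varepsilon+h+\delta^{2/3}$ and $\gamma:=1.56$. By Lemma 2.3(c), we may assume that $\eta$ is smaller than a suitable constant. Let

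$$V_k:=\big(E_{\tau_k}(v^k)+c^Tv^k\big)_+ .$$

*Step 1: The shape of $U_\tau$ near $\tau_c$.* Near $(\tau_c,0)$, we have $P_\tau(y)=p(\tau,y^2)$ with an analytic function $p(\tau,w)$, and $\partial_wp=(1-K)/2$. At $(\tau_c,0)$, this gives $\partial_wp=0$ and $\partial_\tau\partial_wp>0$. It also gives $\partial_w^2p>0$, because $\partial_wr=\omega/2>0$ and $\partial_w\omega\le0$.

By the implicit function theorem, $s:=m(\tau)^2$ is a decreasing analytic diffeomorphism from some interval $[\bar\tau,\tau_c]$ onto $[0,\bar s]$. We use $s$ as the parameter there. For small $\bar s$, Taylor's formula gives

$$U_\tau(y)=A(s,y^2)(s-y^2)^2\qquad(0\le s\le\bar s,\ y^2\le2\bar s),$$

where $A$ is analytic and $A_0:=A(0,0)>0$.

Choose $g(y):=(s-y^2)_+$ and $\Psi(y):=\frac43y^3$. Write $\zeta:=y^2/s$ and $\lambda:=A_0s^2(1-\zeta)$. Uniformly for $0\le\zeta\le2$, differentiation yields

$$
\begin{aligned}
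s\,\partial_sU&=\lambda\big(2+O(s)\big), & -\tfrac12\Psi U'&=2s\lambda\big(\tfrac43\zeta^2+O(s)\big),\\
T&=\lambda\big(1+\zeta+O(s)\big), & \tfrac12g^2U''&=2s\lambda\big((1-\zeta)_+(3\zeta-1)+O(s)\big).
\end{aligned}
$$

Define

$$S:=-\tfrac{1.001}2\Psi U'+\tfrac12g^2U'',\qquad\Gamma:=s\,\partial_sU-\gamma T+\frac S{4s}.$$

For $0\le\zeta\le1$, we obtain

$$\Gamma=\lambda\Big(-0.06+0.44\zeta-\tfrac56\zeta^2+\tfrac1{1500}\zeta^2+O(s)\Big).$$

The first three terms in the bracket sum to at most $-0.06+0.3\cdot0.44^2=-0.00192$, and the fourth is less than $0.0007$. We fix $\bar s$ so small that the bracket is negative. For $1\le\zeta\le2$, we simply use $\Gamma\le C|\lambda|$. Altogether,

$$\Gamma(y)\le Cs\,(y^2-s)_+\qquad(0<s\le\bar s,\ y^2\le2s). \tag{9}$$

*Step 2: The growth rate at a stable point.* Let $v$ be $\delta$-stable for a parameter with $7\eta\le s\le\bar s$. Lemma 3.1(c) gives $v_i^2\le s+7\eta\le2s$, so (9) implies $\langle\Gamma\rangle\le Cs\eta$. Note also that $\delta\le\eta^{3/2}\le\eta\sqrt s$.

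We apply Lemma 2.4 with $\bar g=s$ and $M=Cs^3$. Here

$$(\sqrt B+s\sqrt\varepsilon)^2\le1.001B+1001s^2\varepsilon,$$

and Lemma 2.3(b) gives $B\le-\frac12\langle\Psi U'\rangle+C\delta s^{3/2}$. Hence $\langle S\rangle\ge-Cs^2\eta$, and therefore

$$s\langle\partial_sU\rangle\le\gamma\langle T\rangle+Cs\eta .$$

Both $|E_\tau(v)-\langle T\rangle|$ and $|c^Tv|$ are at most $\delta\sqrt{2s}\le Cs\eta$. We conclude that

$$\langle\partial_sU\rangle\le\frac\gamma s\big(E_\tau(v)+c^Tv\big)+C\eta. \tag{10}$$

*Step 3: From $\tau_c$ to $\bar\tau$.* Write $s_k:=m(\tau_k)^2$. Let $k_0$ be the first index with $s_k\ge7\eta$, and let $k_1$ be the last index with $\tau_k\ge\bar\tau$. Since $h\le\eta$ is small, we have $k_0\le k_1$ and $s_{k_0}\le C\eta$. As $T=O(s^2)$, the estimates of Step 2 give $V_{k_0}\le C\eta^2$.

For $k_0\le k<k_1$, put $\Delta_k:=s_{k+1}-s_k\le C\eta$. By (6), Taylor's formula in $s$, and (10),

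$$V_{k+1}\le\Big(1+\frac{\gamma\Delta_k}{s_k}\Big)V_k+C\eta\Delta_k\le\Big(\frac{s_{k+1}}{s_k}\Big)^\gamma V_k+C\eta\Delta_k .$$

We divide by $s_{k+1}^\gamma$ and sum. Since $s_{k_1}\le1$, this yields

$$V_{k_1}\le\frac{V_{k_0}}{s_{k_0}^\gamma}+C\eta\int_{s_{k_0}}^\infty s^{-\gamma}\,ds\le C\eta^{2-\gamma}=C\eta^{0.44}. \tag{11}$$

*Step 4: From $\bar\tau$ to $0$.* For $k\ge k_1$, we have $\tau_k\le\hat\tau:=(\bar\tau+\tau_c)/2$. Lemma 3.1(b) gives $U_\tau''(m)>0$ for $0<\tau\le\hat\tau$, and $U_0''(1)=2$. By the implicit function theorem, $m$ is $C^1$ on $[0,\hat\tau]$, and so $m\ge m_0>0$ there.

Put $D_\tau(y):=(2-r)_+\,\partial_\tau r\in[0,4]$. Then $\mu'(\tau)=-D_\tau(m(\tau))$ is $C^1$ on $[0,\hat\tau]$. Convexity gives $r(\tau-\Delta,y)\ge r(\tau,y)-\Delta\,\partial_\tau r(\tau,y)$. Hence, for $0<\Delta\le\tau\le\hat\tau$ and $|y|\le2$,

$$U_{\tau-\Delta}(y)\le U_\tau(y)+\Delta\big(D_\tau(y)-D_\tau(m)\big)+C\Delta^2. \tag{12}$$

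The functions $D_\tau$ and $U_\tau'$ are Lipschitz on $[m_0/2,2]$, uniformly in $\tau$. Since $D_\tau$ is also even and bounded,

$$|D_\tau(y)-D_\tau(m)|\le C|m^2-y^2|\qquad(|y|\le2).$$

Now let $y=v_i^k$ and $\tau=\tau_k$ with $k_1\le k<N$. If $|y|\le m$, the right-hand side is at most $CT(y)$ by Lemma 3.1(a). If $|y|>m$, both the right-hand side and $|T(y)|$ are at most $C\eta$ by Lemma 3.1(c). With Lemma 2.3(b), we get $\langle D_\tau-D_\tau(m)\rangle\le C(V_k+\eta)$. Thus (6) and (12) imply

$$V_{k+1}+\eta\le\big(1+C(\tau_k-\tau_{k+1})\big)(V_k+\eta).$$

Together with (11), this gives $V_N\le C\eta^{0.44}$. Since $E_0(v^N)\le V_N+2\delta$, the proof is complete. □

The second-order condition cannot be dropped. For $c=0$, the points $a_i=b_i=\tau$ are stationary for every $R(\tau)$ with $\tau>0$. They converge to the origin, a C-stationary point with excess $1$.

**Remark 3.3** Consider the scheme of Scholtes with $c=0$, $\tau_k=1-k/N$ and a tolerance $\delta>0$. An admissible sequence can then be computed in a number of descent steps that is polynomial in $N$, $1/\delta$, $1/\min_id_i$ and $\|L\|$.

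Indeed, one can keep $v=0$ while $\tau\ge\tau_c=1/2$. For $0<\tau<1/2$, the first three derivatives of $U_\tau$ on $[-\frac32,\frac32]$ are $O(\tau^{-2})$. So if $v\in[-1,1]^l$ is not $\delta$-stable, a short step along a coordinate or a direction of negative curvature lowers $E_\tau$ by an inverse polynomial amount. For $\tau=0$, coordinate steps suffice. Truncation back to $[-1,1]^l$ does not increase $E_\tau$.

### 3.2 The Schemes by Kadrani et al. and Kanzow–Schwartz

For $\sigma\in\{\pm1\}^l$, let $O_\sigma:=\{v\mid\sigma_iv_i>0\ \forall i\}$. We say that a feasible point of (1) lies on the *branch* $\sigma$ if $a-b\in O_\sigma$.

**Theorem 3.4** *Consider either of these two schemes. Let $L_{ii}\le d_i/16$ for all $i$, let $\sigma\in\{\pm1\}^l$ be arbitrary, and put $c_i:=-\delta d_i\sigma_i$.*

*(a) For every choice of the $\tau_k$, there is a run of Algorithm 1 that ends on the branch $\sigma$. Its iterates lie on a continuous path of strict local minimizers that starts at the unique local minimizer of $R(1)$.*

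*(b) Let $h<\frac\delta3\sqrt{\min_id_i}$. Suppose that the solver reaches each $x^{k+1}$ along a continuous feasible path on which $f$ does not exceed its starting value. Then the run from (a) is the only possible one.*

**Proof.** Put $\rho:=1-\tau$ and $F_\tau(v):=f(\Lambda_\tau(v))$. For both schemes,

$$P_\tau(y)=\tfrac12y^2+\tfrac12(2\rho-|y|)_+^2+\tfrac12(|y|-\bar y)_+^2$$

with $\bar y\in\{2,\,2+2\tau\}$. Hence $F_\tau$ is strictly convex on the closure of $O_\sigma$, and $F_1$ is strictly convex on $\mathbb R^l$. Define the strongly convex function

$$\hat F_\tau(v):=v^TLv+c^Tv+\tfrac12\sum_id_i\big[v_i^2+(2\rho-\sigma_iv_i)_+^2\big].$$

On the closure of $O_\sigma$, we have $F_\tau\ge\hat F_\tau$, with equality if $\|v\|_\infty\le2$.

The minimizer $\bar v=\bar v(\tau)$ of $\hat F_\tau$ over $\mathbb R^l$ depends continuously on $\tau$. The numbers $y_i:=\sigma_i\bar v_i$ satisfy

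$$y_i-(2\rho-y_i)_+-\delta=-2\sigma_i(L\bar v)_i/d_i .$$

The left-hand side has slope at least $1$ in $y_i$ and vanishes at $y^\circ:=\max\{\delta,\rho+\delta/2\}<3/2$. The right-hand side has modulus at most $\|\bar v\|_\infty/4$. Hence $\|\bar v\|_\infty\le\frac43y^\circ$, and

$$\tfrac23y^\circ\le y_i\le\tfrac43y^\circ<2. \tag{13}$$

If $y^\circ>0$, it follows that $\bar v(\tau)$ is a strict local minimizer of $F_\tau$, and the only one in $O_\sigma$. The case $y^\circ=0$ occurs only for $\delta=0$ and $\tau=1$, where $\bar v=0$ minimizes $F_1$. Since $\bar v(\tau)$ minimizes $F_\tau$ over the closure of $O_\sigma$, the points $\Lambda_{\tau_k}(\bar v(\tau_k))$ form a run. This proves (a).

For (b), suppose that $v^k=\bar v(\tau_k)$, and put $\tau:=\tau_{k+1}$. The function $\hat F_\tau(v)-\frac12\sum_id_iv_i^2$ is convex, and $|\partial_i\hat F_\tau(v^k)|\le2hd_i$. Therefore

$$F_\tau(v^k)\le F_\tau(\bar v(\tau))+2h^2 .$$

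On the boundary of $O_\sigma$, the same convexity and (13) give

$$F_\tau\ge F_\tau(\bar v(\tau))+\tfrac29\delta^2\min_id_i>F_\tau(v^k).$$

So the path of the solver cannot leave $O_\sigma$, and $v^{k+1}=\bar v(\tau_{k+1})$. □

The reason for this behaviour is visible for $c=0$. Then $E_\tau(\rho v)=\rho^2E_0(v)$ whenever $\|v\|_\infty\le2$. As soon as $\tau<1$, the relaxed problem contains a scaled copy of (1) with all of its local minimizers. Theorem 3.4 depends only on the feasible sets, so it also applies to the disjunctive regularization of [12].

### 3.3 A Relaxation Scheme with Exponent 1/2

Step 1 in the proof of Theorem 3.2 used a quadratic inequality with some slack. We now choose the relaxed set so that the corresponding computation becomes an identity on the curved part of its boundary.

Let $\Phi$ be the standard normal distribution function. Define

$$\psi(y):=e^{-z^2/2}\quad\text{for }y=2\Phi(z)-1,\qquad\psi(y):=0\quad\text{for }|y|\ge1.$$

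Up to scaling, this is the Gaussian isoperimetric function, see [2]. Eldan and Naor [4] use it as the speed of a diffusion that rounds solutions of a semidefinite program. On $(-1,1)$, we have

$$\psi'=-\sqrt{\pi/2}\,z,\qquad\psi\psi''=-\pi/2.$$

Thus $\psi$ is strictly concave there, and $\psi(y)\ge1-|y|$.

With $\rho:=1-\tau$, the new scheme is given by $\underline r(\tau,y):=|y|$ and

$$r(\tau,y):=\begin{cases}\max\big\{|y|,\ 2-\sqrt{2+2\rho\,\psi(y)^2-y^2}\big\},&|y|\le1,\\ |y|,&|y|\ge1.\end{cases}$$

These sets are nested and equal the complementarity set for $\tau=0$. The reduction of Section 2.1 applies, with $m=1$ and

$$U_\tau(y)=\min\{\rho\psi(y)^2,(1-|y|)^2\}\quad(|y|\le1),\qquad U_\tau(y)=(1-|y|)^2\quad(|y|\ge1).$$

By strict concavity, $\psi(y)/(1-y)$ has a positive derivative on $[0,1)$, where it increases from $1$ to $\infty$. So for $0<\rho<1$, there is a $y_\rho\in(0,1)$ such that $U_\tau=\rho\psi^2$ for $|y|\le y_\rho$ and $U_\tau=(1-|y|)^2$ otherwise. At $\pm y_\rho$, the derivative jumps downward.

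**Theorem 3.5** *There is an absolute constant $C$ such that, for this scheme and every problem (1), every admissible sequence satisfies*

$$E_0(v^N)\le C(\varepsilon+h+\delta)^{1/2}.$$

*In particular, this bounds $\operatorname{exc}(x^N)$ for every run of Algorithm 1.*

**Proof.** Put $\eta:=\varepsilon+h+\delta$. By Lemma 2.3(c), we may assume $\eta<1/2$. By Lemma 2.3(a), all stable vectors satisfy $\|v\|_\infty\le1+\delta/2$.

*Step 1: The growth rate at a stable point.* Let $v$ be $\delta$-stable for $\tau\in(0,1)$. Write $E:=E_\tau(v)$ and $n(y):=1-|y|$, and let $\mathbf 1_J$ be the indicator function of $J:=\{y_\rho<|y|<1\}$.

Put $\chi:=\psi\psi'$ on $(-1,1)$ and $\chi:=0$ elsewhere. This function is continuous, with $|\chi|\le1$ and $y\chi(y)\le0$. The function $\Psi(y):=\frac\pi2y+\chi(y)$ satisfies $\Psi'=(\psi')^2$ on $(-1,1)$ and $\Psi'>0$ outside $[-1,1]$.

For $|y|<1$, the Cauchy–Schwarz inequality gives $\psi^2\le n\int_{|y|}^1(\psi')^2$. The integral equals $\frac\pi2n+|\chi|$ and is at most $\frac\pi2$. Hence

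$$\psi^2-|\chi|n\le\tfrac\pi2n^2,\qquad\psi^2\le\tfrac\pi2n. \tag{14}$$

We have $T\ge0$ for $|y|<y_\rho$ and $T=n$ for $|y|>y_\rho$. Since $n(v_i)\ge-\delta/2$, Lemma 2.3(b) yields $\langle n\mathbf 1_J\rangle\le E+2\delta$. By (14),

$$\langle\psi^2\mathbf 1_J\rangle\le\tfrac\pi2(E+2\delta). \tag{15}$$

Now consider $W:=-\frac12\chi U'+\frac12\psi^2U''$. For $|y|<y_\rho$,

$$W=-\rho\psi^2(\psi')^2+\rho\psi^2\big((\psi')^2-\tfrac\pi2\big)=-\tfrac\pi2\rho\psi^2 .$$

On $J$, (14) gives $W=\psi^2-|\chi|n\le\frac\pi2n^2\le\frac\pi2\rho\psi^2$. For $|y|\ge1$, we have $W=0$. Using (15), we obtain

$$\langle W\rangle\le-\tfrac\pi2\rho\langle\psi^2\rangle+C\rho(E+\delta).$$

We apply Lemma 2.4 with $g=\psi$, $\bar g=1$ and $M=\pi$. Lemma 2.3(b) and $\chi U'\ge0$ give

$$B\le\tfrac\pi2v^TLv-\tfrac12\langle\chi U'\rangle+\delta\le\tfrac\pi2E+\delta .$$

In (7), we use the first bound for the term $B$ and the second for the term $2\sqrt{B\varepsilon}$. This yields

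$$\rho\langle\psi^2\rangle\le v^TLv+C\big(\rho E+\sqrt{E\eta}+\eta\big).$$

By (15), we also have $\rho\langle\psi^2\rangle\le\langle U_\tau\rangle+C\rho(E+\delta)$. Adding the two inequalities gives

$$\rho\langle\psi^2\rangle\le\tfrac12E+C\big(\rho E+\sqrt{E\eta}+\eta\big). \tag{16}$$

*Step 2: Summation.* Put $\rho_k:=1-\tau_k$, $\Delta_k:=\rho_{k+1}-\rho_k$ and

$$Y_k:=\max\{\eta,\ E_{\tau_k}(v^k)+c^Tv^k\}.$$

Since $U_{\tau_{k+1}}\le U_{\tau_k}+\Delta_k\psi^2$, condition (6) gives

$$Y_{k+1}\le Y_k+\Delta_k\langle\psi^2\rangle, \tag{17}$$

where the average is taken at $v^k$.

For $\rho=0$, we have $T\le0$, so Lemma 2.3(b) implies $Y_0\le3\eta$. Let $k_0$ be the first index with $\rho_k\ge\eta$. Then $\rho_{k_0}<2\eta$, and (17) with $\psi\le1$ gives $Y_{k_0}\le5\eta$.

For $k_0\le k<N$, we combine (16), (17) and $E_{\tau_k}(v^k)\le Y_k+2\eta$. With an absolute constant $C_1$, we get

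$$Y_{k+1}\le Y_k+\frac{\Delta_k}{\rho_k}\Big(\tfrac12Y_k+C_1\rho_kY_k+C_1\sqrt{Y_k\eta}\Big).$$

By concavity of the square root, $Z_k:=\sqrt{Y_k}+2C_1\sqrt\eta$ then satisfies

$$Z_{k+1}\le\Big(1+\frac{\Delta_k}{4\rho_k}+\frac{C_1\Delta_k}2\Big)Z_k .$$

Finally,

$$\sum_{k\ge k_0}\frac{\Delta_k}{\rho_k}\le\sum_{k\ge k_0}\frac{\Delta_k}{\rho_{k+1}}+h\sum_{k\ge k_0}\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big)\le\log\frac1\eta+1 .$$

Hence $Z_N\le C\eta^{-1/4}Z_{k_0}\le C\eta^{1/4}$, and $E_0(v^N)\le Y_N+2\delta\le C\sqrt\eta$. □

## 4 Comparison on Maximum Cut Instances

Take a graph without loops or isolated vertices, with edge weights $w_{ij}>0$ that sum to one. For $\sigma\in\{\pm1\}^l$, let $\operatorname{unc}(\sigma)$ be the total weight of the uncut edges, that is, those with $\sigma_i=\sigma_j$. Let $\beta^*$ be the minimum of $\operatorname{unc}$. Define a problem (1) by

$$d_i:=\tfrac12\sum_jw_{ij},\qquad v^TLv:=\tfrac1{32}\sum_{\{i,j\}}w_{ij}(v_i+v_j)^2 .$$

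Then $L_{ii}=d_i/16$, and

$$E_0(v)=\sum_{\{i,j\}}w_{ij}\Big[\tfrac12(|v_i|-1)^2+\tfrac12(|v_j|-1)^2+\tfrac1{32}(v_i+v_j)^2\Big].$$

If $v_iv_j\ge0$, the bracket is at least $\min_y\big((y-1)^2+y^2/8\big)=1/9$. Moreover, $E_0(\sigma)=\operatorname{unc}(\sigma)/8$. With $\operatorname{sign}0:=1$, it follows that

$$\operatorname{unc}(\operatorname{sign}v)\le9E_0(v),\qquad\beta^*/9\le\varepsilon\le\beta^*/8. \tag{18}$$

Theorems 3.2, 3.4 and 3.5 now compare all schemes on the same instance, with the same parameters $\tau_k$ and the same type of solver.

**Corollary 4.1** *For such a graph, let $c_i=-\delta d_i\sigma_i$ with $\sigma\in\{\pm1\}^l$ and $0<\delta<1$. Let $h$ and the solver be as in Theorem 3.4(b). Then the cut $\operatorname{sign}v^N$ returned by Algorithm 1 has the uncut weight given in Table 2.*

| Relaxation | Limit points according to [6] | Uncut weight |
|---|---|---|
| Scholtes | C-stationary | $\le C(\beta^*+\delta^{2/3})^{0.44}$ |
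| Lin–Fukushima | C-stationary | $\le C(\beta^*+\delta^{2/3})^{0.44}$ |
| Steffensen–Ulbrich | C-stationary | $\le C(\beta^*+\delta^{2/3})^{0.44}$ |
| Kadrani et al. | M-stationary | $=\operatorname{unc}(\sigma)$ |
| Kanzow–Schwartz | M-stationary | $=\operatorname{unc}(\sigma)$ |
| Section 3.3 | not treated there | $\le C(\beta^*+\delta)^{1/2}$ |

Table 2: Stationarity and solution quality

On a nearly bipartite graph with small $\delta$, the first three schemes therefore cut almost all edges. If $\sigma$ is uniformly random, the two M-stationary schemes return a uniformly random cut, which cuts half of the weight on average. If $\sigma=(1,\dots,1)$, they cut no edge at all.

The last result shows how much room for improvement is left.

**Proposition 4.2** *Assume the Unique Games Conjecture and fix $\varepsilon_0\in(0,1/225)$. For problems (1) with $c=0$, it is NP-hard to distinguish $\varepsilon\le\varepsilon_0$ from $\varepsilon>\sqrt{\varepsilon_0}/15$.*

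**Proof.** By [10, 15], the conjecture implies the following. For all $\beta\in(0,1/2)$ and $\nu>0$, it is NP-hard to distinguish weighted graphs with $\beta^*\le\beta+\nu$ from those with $\beta^*\ge\frac1\pi\arccos(1-2\beta)-\nu$.

Take $\beta:=4\varepsilon_0$ and $\nu:=\min\{\beta,\sqrt\beta/\pi\}$, and note that $\arccos(1-2\beta)\ge2\sqrt\beta$. By (18), the first case gives $\varepsilon\le\varepsilon_0$. The second gives $\varepsilon\ge2\sqrt{\varepsilon_0}/(9\pi)>\sqrt{\varepsilon_0}/15$. □

## 5 Final Remarks

On the class (1), the shape of the relaxed set decides whether local descent comes with a global guarantee. A rounded corner allows spurious C-stationary limits. It also lets second-order conditions detect the direction $v_i^*g(v_i)$, which is built from a global solution. The sharp corner of the two M-stationary schemes removes both effects.

The results are limited in several ways. They require nearly symmetric pairs and diagonally dominant coupling, and they are informative only when $\varepsilon$ is small. They also need small parameter steps, so they do not cover the reduction factor $0.01$ used in the experiments of [6]. The constants have not been optimized, and the scheme of Section 3.3 is tuned to the target point $(1,1)$ in (1).

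We do not know the best exponent in Theorem 3.2. It is also open whether similar bounds hold in the presence of additional constraints.
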